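# A local proximal primal–dual algorithm for nonconvex nonsmooth optimization over networks of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study networks of agents that minimize a sum of private smooth (possibly nonconvex) and convex (possibly nonsmooth) costs, subject to convex constraints that couple neighbors. The leading example is the partial consensus problem of Hajinezhad and Hong. We prove that one known strictly feasible point, with margin $\xi$, makes such problems local. A primal–dual algorithm in which each constraint adapts its own penalty returns an exactly feasible $\theta$-stationary solution after $\mathcal O(\xi^{-1}\theta^{-2}\log V)$ communication rounds. Here $V$ bounds the size of a neighborhood of radius $\mathcal O(1/\xi)$. The number of agents, the diameter and the spectral gap do not enter the bound. For every algorithm, the factor $\xi^{-1}\log V$ is necessary up to $\log\log V$. In particular, partial consensus on networks of bounded degree has round complexity $\xi^{-2}$ at fixed accuracy, up to one logarithm. For nonconvex costs our agents share one random stopping index, and we show that without shared randomness no bound independent of the network size exists.

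**Keywords** Nonconvex optimization · Primal–dual algorithms · Partial consensus · Communication complexity

**Mathematics Subject Classification** 90C26 · 90C35 · 68W15

## 1 Introduction

### 1.1 The problem and the proposed algorithm

The subject of this paper is the problem

$$
\min_{x_i\in X_i}\ F(x):=\sum_{i=1}^N\big(f_i(x_i)+h_i(x_i)\big),\quad\text{s.t.}\quad A_ex:=\sum_{i\in S_e}A_{ei}x_i\in Z_e,\ \ e\in\mathcal E. \tag{1}
$$

Agent $i$ holds a smooth function $f_i$, a convex function $h_i$, and a convex compact set $X_i$ of diameter at most $D$. Constraint $e$ is described by matrices $A_{ei}$ and a closed convex set $Z_e$, which are known to the agents in $S_e$. With the link variables $z_e=A_ex$, this is a network instance of the linearly constrained model of Hajinezhad and Hong [3].

Two agents are *neighbors* if they appear in a common constraint. In one *round*, every agent sends a message to its neighbors. We ask whether the number of rounds needed to solve (1) must grow with the network.

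Suppose that the agents hold a point $x^\circ$ that satisfies every coupling constraint with margin $\xi>0$. Our bounds involve the radius

$$
m:=\lceil 4D/\xi\rceil \tag{2}
$$

and a number $V\ge2$ such that *every ball of radius $m$ in the network contains at most $V$ agents, and every agent appears in at most $V$ constraints*.

The basic method is the local proximal primal–dual algorithm (LProx-PDA). It minimizes $\phi(x)=\sum_i\phi_i(x_i)$ under the constraints of (1), where each $\phi_i$ is convex and $\Gamma$-Lipschitz on $X_i$. Section 3 applies it to convex models of $F$.

---

**Algorithm 1: LProx-PDA**

**Initialize:** an integer $T\ge m$, $x^0=x^\circ$, $\lambda_e^0=0$, and $\rho_e^0=\rho^0:=6m\Gamma/(DV)$.

**Repeat** for $r=0,\dots,T-1$, with $\beta_i^r:=2\sum_{e\ni i}\|A_{ei}\|\rho_e^r$:

$$
z_e^{r+1}=\operatorname{proj}_{Z_e}\big(A_ex^r+\lambda_e^r/\rho_e^r\big), \tag{3a}
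$$

$$
x_i^{r+1}=\arg\min_{x_i\in X_i}\Big\{\phi_i(x_i)+\sum_{e\ni i}\big\langle\lambda_e^r+\rho_e^r(A_ex^r-z_e^{r+1}),A_{ei}x_i\big\rangle+\frac{\beta_i^r}{2}\|x_i-x_i^r\|^2\Big\}, \tag{3b}
$$

$$
\lambda_e^{r+1}=\lambda_e^r+\rho_e^r\big(A_ex^{r+1}-z_e^{r+1}\big), \tag{3c}
$$

$$
\rho_e^{r+1}=\max\big\{\rho_e^r,\ \|\lambda_e^{r+1}\|/(3D)\big\}. \tag{3d}
$$

**Repair:** set $\bar x=\frac1T\sum_{r=1}^Tx^r$, $d_e=\operatorname{dist}(A_e\bar x,Z_e)$, and

$$
t_i^0=\min\Big\{1,\ \max\Big\{\frac mT,\ \max_{e\ni i}\frac{2d_e}{\xi}\Big\}\Big\}. \tag{4a}
$$

For $r=0,\dots,T-1$, set

$$
t_i^{r+1}=\max\Big\{t_i^r,\ \big(1-\tfrac1m\big)\max_{j\in\mathcal N_i}t_j^r\Big\}. \tag{4b}
$$

**Output:** $x_i^{\rm out}=(1-t_i^T)\bar x_i+t_i^Tx_i^\circ$.

---

The algorithm uses $2T+1$ rounds. Each message is one local vector $x_i$ or one scalar. Three features of the design deserve comment.

First, steps (3a)–(3c) are a linearized alternating direction method of multipliers, with a diagonal scaling in the style of [15].

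Second, step (3d) replaces the dual perturbation of [3]. In terms of the scaled multiplier $u=\lambda/\rho$, that perturbation shrinks $u$ by a fixed factor at every iteration. Step (3d) shrinks $u_e$ only when it leaves a ball, and it enlarges $\rho_e$ by the same factor. The penalty of a constraint therefore grows exponentially with its accumulated violation.

Third, the repair moves the agents near a violated constraint toward $x^\circ$. The amount of movement varies slowly across the network, so that no new violation is created. One violated constraint may force exponentially many agents to move, and the exponential growth of its penalty pays for this.

### 1.2 Motivating applications

**The partial consensus problem** On a graph with edge set $\mathcal E$, take $A_ex=x_i-x_j$ for $e=(i,j)$. The choice $Z_e=\{z:\|z\|_\infty\le\xi\}$ gives problem (10) of [3]. The choice $Z_e=\{z:\|z\|\le\xi\}$ gives Euclidean proximity constraints, as in [8]. In both cases any agreed point of $\bigcap_iX_i$ provides $x^\circ$.

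The following instance shows where the difficulty lies. Join the roots of two identical complete binary trees by an edge, and choose the height so that the diameter is just below $1/(2\xi)$. Then $N$ is exponential in $1/\xi$. Let $X_i=[0,1]$, with cost $-x_i$ on the first tree and $x_i$ on the second.

The point equal to $1$ on the first tree and $0$ on the second minimizes every local cost and violates a single constraint. With zero multipliers, its squared KKT residual per agent is at most $1/N$. Nevertheless, its root mean square distance from the feasible set is at least $1/4$. A small averaged KKT residual thus says little about problem (1), and we will insist on exact feasibility.

Moreover, the optimal multiplier of the connecting edge has magnitude $N/2$. This follows by summing the optimality conditions over one tree at a solution inside $(0,1)^N$. Bounds based on the Euclidean norm of the multipliers are therefore exponential in $1/\xi$ on this instance, even after normalization by $N$.

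**Resource sharing** Let $x_i\in[0,1]$ be the rate of user $i$, whose utility need not be concave. Let link $e$ impose $\sum_{i\in S_e}x_i\le C_e$ with $C_e>0$. After this constraint is multiplied by $2/|S_e|$, the point $x^\circ=0$ has margin $\min_e2C_e/|S_e|$.

### 1.3 Literature review and contribution

#### 1.3.1 Literature on related algorithms

Throughout, $\theta$ is a tolerance on a squared residual. The perturbed algorithm of [3] reaches an approximate KKT point in $\mathcal O(\theta^{-2})$ iterations. Later methods need $\tilde{\mathcal O}(\theta^{-5/4})$ iterations under Slater's condition [7,11], and $\mathcal O(\theta^{-1})$ iterations for polyhedral sets [21]. See [13] for a recent block-decomposable method. These exponents are better than ours. However, the constants involve global quantities such as Euclidean multiplier bounds or Hoffman constants, and the outputs are only approximately feasible.

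Variable penalty matrices for alternating direction methods appear in [4]. The first half of our Lemma 1 is the standard estimate behind ergodic rates [5]. Letting the stiffness of a constraint follow its multiplier is the principle of the exponential multiplier method [20]. Sherman [17] obtained a $1/T$ rate with logarithmic dimension dependence in $\ell_\infty$ geometry, using an area-convex regularizer in which the multipliers weight the primal metric. Rule (3d) achieves a similar effect by an elementary argument.

#### 1.3.2 Literature on network problems

For exact consensus, the number of rounds necessarily depends on the diameter or the spectral gap; see [19] for nonconvex costs. Partial consensus is treated in [8] for convex costs and in [3] for nonconvex costs.

Two lines of work give guarantees independent of the network size. The first proves decay of sensitivity [1,16,18]. It needs strong convexity or uniform second-order conditions, together with well-conditioned constraints.

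The second line concerns packing and covering linear programs and goes back to [14]. It is the closest to our work. Kuhn, Moscibroda and Wattenhofer gave local approximation schemes for these programs [9]. They also proved a lower bound of $\Omega(\log\Delta/\log\log\Delta)$ rounds for vertex cover on graphs of degree $\Delta$ [10]; see also [2]. Their algorithms rely on the linearity and nonnegativity of the data. Our main lower bound is built on their graphs.

#### 1.3.3 Contributions of this work

We show that strict feasibility suffices for locality, with no condition on rank, curvature or signs.

- For convex costs, LProx-PDA returns a feasible point whose optimality gap per agent is $\mathcal O(m\log V/T)$ (Theorem 1).
- For problem (1), a feasible $\theta$-stationary solution is obtained in $\mathcal O(m\theta^{-2}\log V)$ rounds, with $\mathcal O(1/\theta)$ gradients per agent (Theorem 2).
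- Every algorithm needs $\Omega(m\log V/\log\log V)$ rounds, already for scalar partial consensus with linear costs (Theorem 3). The rate $m/T$ in the convex case cannot be improved either (Theorem 4).
- For nonconvex costs, algorithms without shared randomness need $\Omega(\log N)$ rounds, even when $m$ and $V$ are fixed (Theorem 5).

We know of no earlier size-independent guarantee for general convex coupling constraints under strict feasibility alone, even for convex costs.

**Notation** *Vector norms are Euclidean unless indicated otherwise, and matrix norms are spectral. We write $e\ni i$ for $i\in S_e$, $\mathcal N_i$ for the neighbors of $i$, and $\operatorname{hop}(\cdot,\cdot)$ for distance in the network. We set $f=\sum_if_i$ and $X=\prod_iX_i$. The feasible set of (1) is $\mathcal C$.*

## 2 Convergence analysis of LProx-PDA

The network is taken to be connected, and the following conditions hold throughout.

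**Assumption A**

A1. Each $X_i$ is convex and compact, with diameter at most $D$. Each $Z_e$ is closed and convex.

A2. On $X_i$, the gradient $\nabla f_i$ is $L$-Lipschitz, and $h_i$ is convex and Lipschitz. Moreover, $\sup_{X_i}\|\nabla f_i\|+\operatorname{Lip}(h_i)\le G$.

A3. The matrices $A_{ei}$, $i\in S_e$, are nonzero and scaled so that $\sum_{i\in S_e}\|A_{ei}\|\le2$.

A4. There are $x^\circ\in X$ and $\xi\in(0,D]$ such that each $Z_e$ contains the ball of radius $\xi$ around $A_ex^\circ$. Agent $i$ knows $x_i^\circ$ and the constants $D,\xi,L,G,V$.

We work with the scaled multipliers

$$
u_e^r:=\frac{\lambda_e^r}{\rho_e^r},\qquad v_e^{r+1}:=\frac{\lambda_e^{r+1}}{\rho_e^r},\qquad w_e^{r+1}:=u_e^r+A_ex^r-z_e^{r+1}.
$$

By (3c),

$$
v_e^{r+1}-u_e^r=A_ex^{r+1}-z_e^{r+1},\qquad v_e^{r+1}-w_e^{r+1}=A_e(x^{r+1}-x^r). \tag{5}
$$

By (3d),

$$
\kappa_e^{r+1}:=\frac{\rho_e^{r+1}}{\rho_e^r}=\max\Big\{1,\frac{\|v_e^{r+1}\|}{3D}\Big\},\qquad u_e^{r+1}=\frac{v_e^{r+1}}{\kappa_e^{r+1}},\qquad\|u_e^{r+1}\|\le3D. \tag{6}
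$$

Fix $y\in\mathcal C$ and define the potential function

$$
P^r:=\frac12\sum_i\beta_i^r\|x_i^r-y_i\|^2+\frac12\sum_e\rho_e^r\|u_e^r\|^2 .
$$

Raising a penalty increases the first sum and decreases the second. The first lemma shows that the decrease dominates.

**Lemma 1** *For $0\le r<T$,*

$$
\phi(x^{r+1})-\phi(y)+2D^2\sum_e(\rho_e^{r+1}-\rho_e^r)\le P^r-P^{r+1}. \tag{7}
$$

**Proof** Write $u_e,v_e,w_e$ for $u_e^r,v_e^{r+1},w_e^{r+1}$. The objective in (3b) is $\beta_i^r$-strongly convex. Comparing its minimizer with $y_i$ and summing over $i$ gives

$$
\begin{aligned}
\phi(x^{r+1})-\phi(y)\le{}&\sum_e\rho_e^r\langle w_e,A_ey-A_ex^{r+1}\rangle\\
&+\sum_i\frac{\beta_i^r}{2}\big(\|x_i^r-y_i\|^2-\|x_i^{r+1}-y_i\|^2-\|x_i^{r+1}-x_i^r\|^2\big).
\end{aligned}\tag{8}
$$

Since $A_ey\in Z_e$, the projection (3a) gives $\langle w_e,A_ey-z_e^{r+1}\rangle\le0$. Using (5), we obtain

$$
\begin{aligned}
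\langle w_e,A_ey-A_ex^{r+1}\rangle&\le\langle w_e,u_e-v_e\rangle\\
&=\tfrac12\big(\|u_e\|^2-\|v_e\|^2+\|v_e-w_e\|^2-\|u_e-w_e\|^2\big)\\
&\le\tfrac12\big(\|u_e\|^2-\|v_e\|^2+\|A_e(x^{r+1}-x^r)\|^2\big).
\end{aligned}
$$

For any vector $p$, the Cauchy–Schwarz inequality and A3 give $\|A_ep\|^2\le2\sum_{i\in S_e}\|A_{ei}\|\|p_i\|^2$. Hence $\sum_e\rho_e^r\|A_ep\|^2\le\sum_i\beta_i^r\|p_i\|^2$, and (8) yields

$$
\phi(x^{r+1})-\phi(y)\le P^r-\frac12\sum_i\beta_i^r\|x_i^{r+1}-y_i\|^2-\frac12\sum_e\rho_e^r\|v_e\|^2. \tag{9}
$$

It remains to account for the change of penalties. By A1 and A3,

$$
\sum_i(\beta_i^{r+1}-\beta_i^r)\|x_i^{r+1}-y_i\|^2\le4D^2\sum_e(\rho_e^{r+1}-\rho_e^r). \tag{10}
$$

If $\kappa:=\kappa_e^{r+1}>1$, then $\|v_e\|=3D\kappa$ and $\|u_e^{r+1}\|=3D$. Therefore

$$
\rho_e^r\|v_e\|^2-\rho_e^{r+1}\|u_e^{r+1}\|^2=9D^2\rho_e^r\kappa(\kappa-1)\ge9D^2(\rho_e^{r+1}-\rho_e^r). \tag{11}
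$$

If $\kappa=1$, all terms in (11) vanish. Since $(9-4)/2\ge2$, relations (9)–(11) imply (7). □

Next we relate the final penalty of a constraint to its violation. Put

$$
s_e:=\frac{Td_e}{6D}.
$$

**Lemma 2** *For every $y\in\mathcal C$,*

$$
\phi(\bar x)+\frac{D^2\rho^0}{T}\sum_e\exp(s_e)\le\phi(y)+\frac{4D^2\rho^0|\mathcal E|}{T}. \tag{12}
$$

**Proof** We have $P^T\ge0$ and $P^0\le2D^2\rho^0|\mathcal E|$. Summing (7) and using the convexity of $\phi$ gives

$$
T\big(\phi(\bar x)-\phi(y)\big)+2D^2\sum_e\rho_e^T\le4D^2\rho^0|\mathcal E|. \tag{13}
$$

By (3a),

$$
\|w_e^{r+1}\|=\operatorname{dist}(A_ex^r+u_e^r,Z_e)\le\|A_e(x^r-y)\|+\|u_e^r\|\le5D .
$$

Then (5) gives $\|v_e^{r+1}\|\le7D$, so $\kappa_e^{r+1}\in[1,7/3]$. On this interval $\kappa-1\le2\log\kappa$. It follows from (6) that

$$
\|v_e^r-u_e^r\|=3D(\kappa_e^r-1)\le6D\log\kappa_e^r,\qquad1\le r\le T .
$$

Let $\bar z_e=\frac1T\sum_{r=1}^Tz_e^r$, which belongs to $Z_e$. Summing the first identity in (5), with $u_e^0=0$, gives

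$$
T(A_e\bar x-\bar z_e)=u_e^T+\sum_{r=1}^T(v_e^r-u_e^r).
$$

Hence $Td_e\le3D+6D\log(\rho_e^T/\rho^0)$. This means that $\rho^0\exp(s_e)\le\exp(1/2)\rho_e^T\le2\rho_e^T$. Substituting into (13) proves the claim. □

**Remark 1** Lemmas 1 and 2 hold for any $x^0\in X$ and any $\rho^0>0$, and they do not use the margin $\xi$. For a solvable feasibility problem ($\phi=0$), they give $\max_ed_e\le6D\log(4|\mathcal E|)/T$. This is the type of rate obtained through area convexity in [17].

The next two lemmas concern the repair. Write $t_i:=t_i^T$ and $q:=1-1/m$. By (4b), $t_i$ is the maximum of $q^{\operatorname{hop}(i,j)}t_j^0$ over the agents $j$ within distance $T$ of $i$. More distant agents would not change this maximum, because $q^T\le\exp(-T/m)\le m/T\le t_i^0$. Thus

$$
t_i=\max_j\,q^{\operatorname{hop}(i,j)}t_j^0\in(0,1]. \tag{14}
$$

**Lemma 3** *The output $x^{\rm out}$ belongs to $\mathcal C$.*

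**Proof** Convexity gives $x^{\rm out}\in X$. Fix $e$, and let $t=\max_{i\in S_e}t_i$ and $z=\operatorname{proj}_{Z_e}(A_e\bar x)$. The agents in $S_e$ are mutual neighbors, so (14) gives $0\le t-t_i\le t/m$ for all $i\in S_e$. We can write

$$
A_ex^{\rm out}=(1-t)z+t\,(A_ex^\circ+g/t),
$$

where

$$
g:=(1-t)(A_e\bar x-z)+\sum_{i\in S_e}(t_i-t)A_{ei}(x_i^\circ-\bar x_i).
$$

By (4a), either $t=1$ or $t\ge2d_e/\xi$. In both cases $(1-t)d_e\le t\xi/2$. The sum in $g$ has norm at most $2Dt/m\le t\xi/2$. Hence $\|g/t\|\le\xi$. By A4, $A_ex^{\rm out}$ is a convex combination of two points of $Z_e$. □

**Lemma 4** *The repair weights satisfy*

$$
\sum_it_i\le\frac mT\Big(N+6N\log V+\frac6V\sum_e\exp(s_e)\Big). \tag{15}
$$

**Proof** By (2), $2d_e/\xi\le3ms_e/T$. Then (4a) and (14) give

$$
t_i\le\frac mT+\frac{3m}{T}\max_e\,q^{\operatorname{hop}(i,S_e)}s_e. \tag{16}
$$

Give the pair $(i,e)$ the level $j=\lfloor\operatorname{hop}(i,S_e)/m\rfloor+1$, so that $q^{\operatorname{hop}(i,S_e)}\le\exp(1-j)$. Apply the inequality $s\le a+\exp(s-a)$ with $a=(j+1)\log V$. Since $(j+1)\exp(1-j)\le2$, we get

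$$
q^{\operatorname{hop}(i,S_e)}s_e\le2\log V+\exp(1-j)\,V^{-j-1}\exp(s_e).
$$

For a fixed $e$, all agents of level $j$ lie within distance $jm$ of any chosen member of $S_e$. There are at most $V^j$ such agents. Bounding the maximum over $e$ of the last term by its sum over $e$, and using $\sum_{j\ge1}\exp(1-j)\le2$, we obtain

$$
\sum_i\max_e\,q^{\operatorname{hop}(i,S_e)}s_e\le2N\log V+\frac2V\sum_e\exp(s_e).
$$

Together with (16), this is (15). □

The same exponential sum appears in (12) and (15), and $\rho^0$ was chosen so that the two occurrences cancel.

**Theorem 1** *Suppose that A1, A3 and A4 hold, and that each $\phi_i$ is convex and $\Gamma$-Lipschitz on $X_i$. After $2T+1$ rounds, LProx-PDA returns $x^{\rm out}\in\mathcal C$ with*

$$
\frac1N\Big(\phi(x^{\rm out})-\min_{\mathcal C}\phi\Big)\le(25+6\log V)\,\frac{m\Gamma D}{T}. \tag{17}
$$

**Proof** Feasibility is Lemma 3. Lipschitz continuity gives $\phi(x^{\rm out})\le\phi(\bar x)+\Gamma D\sum_it_i$. Since $D^2\rho^0=6m\Gamma D/V$, Lemma 4 implies

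$$
\phi(x^{\rm out})\le\phi(\bar x)+\frac{D^2\rho^0}{T}\sum_e\exp(s_e)+(1+6\log V)\frac{m\Gamma DN}{T}.
$$

By Lemma 2 and $|\mathcal E|\le NV$, the first two terms on the right sum to at most $\min_{\mathcal C}\phi+24m\Gamma DN/T$. □

## 3 An algorithm for nonconvex costs

For $x\in X$, define the convex model

$$
\phi(y;x):=\sum_i\Big(\langle\nabla f_i(x_i),y_i-x_i\rangle+h_i(y_i)+\frac L2\|y_i-x_i\|^2\Big),
$$

and let $\hat x$ be its minimizer over $y\in\mathcal C$.

**Definition 1** *Approximate stationary solution* A point $x$ is $\theta$-stationary for problem (1) if

$$
x\in\mathcal C\qquad\text{and}\qquad Q(x):=\frac{L^2}{N}\|x-\hat x\|^2\le\theta .
$$

A random point is $\theta$-stationary if it always lies in $\mathcal C$ and $\mathbb E\,Q(x)\le\theta$.

Thus $Q$ is the squared proximal gradient per agent, taken with respect to the entire feasible set. It vanishes exactly at the stationary solutions of (1). The division by $N$ puts networks of different sizes on the same scale. Without constraints and regularizers, $Q$ is the mean of $\|\nabla f_i(x_i)\|^2$.

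---

**Algorithm 2: LProx-PDA for nonconvex costs**

**Initialize:** integers $K$ and $T$, the point $x^{(0)}=x^\circ$, and an index $k^*$ that is uniform on $\{0,\dots,K-1\}$ and common to all agents.

**Repeat** for $k=0,\dots,K-1$: let $x^{(k+1)}$ be the output of Algorithm 1 for $\phi(\cdot\,;x^{(k)})$, with $\Gamma=G+LD$.

**Output:** $x^{(k^*)}$.

---

Since $Q\le L^2D^2$ on $\mathcal C$, only the range $\theta\le L^2D^2$ is of interest.

**Theorem 2** *Suppose that Assumption A holds and $0<\theta\le L^2D^2$. Choose*

$$
K=\Big\lceil\frac{4LGD}{\theta}\Big\rceil,\qquad T=\Big\lceil\frac{4(25+6\log V)\,mLD(G+LD)}{\theta}\Big\rceil .
$$

*Then every $x^{(k)}$ is feasible and $\frac1K\sum_{k<K}Q(x^{(k)})\le\theta$. Consequently, Algorithm 2 returns a $\theta$-stationary solution using $K$ gradient evaluations per agent and*

$$
K(2T+1)=\mathcal O\Big(m\log V\cdot\frac{L^2D^2(G+LD)^2}{\theta^2}\Big)
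$$

*rounds, where the implied constant is absolute.*

**Proof** The summands of $\phi(\cdot\,;x)$ are convex and $(G+LD)$-Lipschitz, and $T\ge m$. Theorem 1 therefore shows that all iterates are feasible. With $x=x^{(k)}$, it also gives

$$
\phi(x^{(k+1)};x)\le\phi(\hat x;x)+\frac{N\theta}{4L}.
$$

The model is $L$-strongly convex and $x\in\mathcal C$, so $\phi(\hat x;x)\le\phi(x;x)-\frac L2\|x-\hat x\|^2$. By A2, we have $F(y)\le f(x)+\phi(y;x)$ for $y\in X$, with equality at $y=x$. Hence

$$
F(x^{(k+1)})\le F(x^{(k)})-\frac{N}{2L}Q(x^{(k)})+\frac{N\theta}{4L}.
$$

Sum over $k$ and use $F(x^{(0)})-F(x^{(K)})\le NGD$. The average of $Q(x^{(k)})$ is then at most $2LGD/K+\theta/2\le\theta$. □

For partial consensus on a graph of maximum degree $\Delta$, we may take $V=\min\{N,(\Delta+1)^m\}$. This gives the following bounds.

**Corollary 1** *Fix $L,G,D$. The partial consensus problem with agent-specific $f_i$, $h_i$ and $X_i$ can be solved to $\theta$-stationarity in*

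$$
\mathcal O\Big(\frac{1}{\xi\theta^2}\min\Big\{\log N,\ \frac{\log(\Delta+1)}{\xi}\Big\}\Big)
$$

*rounds. On networks whose balls grow polynomially, such as grids of fixed dimension, $\mathcal O(\xi^{-1}\theta^{-2}\log(2D/\xi))$ rounds suffice.*

## 4 Lower bounds

In this section we allow far more general algorithms, namely those of the LOCAL model [12]. The agents have distinct identifiers in $\{1,\dots,N\}$. Each agent initially knows its own data, the identifiers of its neighbors, $N$, and the constants of the problem class. It does not know the rest of the network.

Messages and local computations are unlimited. Both private and shared random bits are allowed, unless stated otherwise. After $T$ rounds, the output of an agent is a function of the shared bits and of what the agents within distance $T$ initially held. We require the joint output to be feasible.

All our instances are scalar partial consensus problems with $h_i=0$. For these, $\hat x=\operatorname{proj}_{\mathcal C}(x-\nabla f(x)/L)$, so $\langle\nabla f(x),\hat x-y\rangle\le L\|x-\hat x\|\|\hat x-y\|$ for all $y\in\mathcal C$. Adding $\langle\nabla f(x),x-\hat x\rangle\le G\sqrt N\|x-\hat x\|$ gives

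$$
\frac1N\langle\nabla f(x),x-y\rangle\le\Big(\frac GL+D\Big)\sqrt{Q(x)},\qquad x,y\in\mathcal C. \tag{18}
$$

A *linear instance* has $X_i=[0,1]$, $f_i(x_i)=c_ix_i$ with $|c_i|\le1$, and $\xi=4/m$. It satisfies Assumption A with $L=G=D=1$.

### 4.1 The dependence on the tolerance and the network

Since $|x_i-x_j|\le1$ always holds in a linear instance, one might expect $\mathcal O(1/\xi)$ rounds to suffice at fixed accuracy. We disprove this using the following graphs, which are due to Kuhn, Moscibroda and Wattenhofer [10]. Appendix A gives a short proof of the version we need.

**Lemma 5** *Let $k\ge1$ and $b=40(k+1)$. There is a finite connected bipartite graph $H$ of maximum degree at most $b^{k+1}$, with vertex sets $C$ and $C'$ on opposite sides, such that:*

1. *$C$ contains at least $39/40$ of the vertices, and each vertex of $C$ has a neighbor in $C'$;*
2. *the balls of radius $k$ around the vertices of $C\cup C'$ are isomorphic rooted trees.*

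**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $\Delta\ge3$ and $m\ge4000$ be integers, and let $m^{4000}\le V\le\Delta^m$. Consider linear instances on networks of degree at most $\Delta$ whose balls of radius $m$ contain at most $V$ agents. For every algorithm that uses at most*

$$
c\,\frac{m\log V}{\log\log V}
$$

*rounds, there is such an instance on which its output satisfies*

$$
\frac1N\,\mathbb E\Big[F(x)-\min_{\mathcal C}F\Big]\ge\frac3{10}\qquad\text{and}\qquad\mathbb E\,Q(x)>\frac1{50}.
$$

**Proof** *Step 1: the network.* Let $k$ be the largest integer with $(40(k+1))^{k+1}\le V^{1/2000}$. Then $k\ge2$ and $k=\Omega(\log V/\log\log V)$. Take $H$ from Lemma 5, and set

$$
\ell=\lfloor m/32\rfloor\ge m/64,\qquad M=40\,\ell\,b^{k+1}\le V^{1/1000}.
$$

Fix a rooted tree with $M$ leaves, at most $2M$ nodes, degree at most $\Delta$, and height at most $\lceil\log M/\log(\Delta-1)\rceil$. Such a tree is obtained by recursively dividing the leaves into at most $\Delta-1$ nearly equal groups. Since $V\le\Delta^m$, its height is at most $m/500+1\le\ell/4$.

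Replace each vertex of $H$ by a copy of this tree. Replace each edge by a path of length $\ell$ that joins a leaf of one tree to a leaf of the other. At each tree, independently, assign the incident paths to distinct leaves uniformly at random. Assign the identifiers by a uniformly random permutation.

The resulting network has degree at most $\Delta$. To bound its balls, charge each interior path agent to one end of its path. Each vertex of $H$ then accounts for at most $3M$ agents. A walk of length $m$ traverses at most 64 complete paths, so its endpoints are charged to vertices within distance 66 in $H$. A ball of radius $m$ therefore has at most $3M\cdot M^{66}\le V$ agents.

We record two further facts:

- Agents in the trees of adjacent vertices are within distance $2\ell\le m/16$. Their values at a feasible point differ by at most $1/4$.
- There are at most $\ell b^{k+1}|H|/2=M|H|/80$ interior path agents. The trees of $C$ thus contain a fraction at least $\frac{39}{40}\cdot\frac{80}{81}>0.95$ of all agents.

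*Step 2: two cost scenarios.* Let $\sigma\in\{+1,-1\}$. Set $c_i=-\sigma$ in the trees on the side of $H$ containing $C$, and $c_i=\sigma$ in the other trees. Interior path agents have $c_i=0$.

Suppose that the algorithm uses at most $(k-1)\ell$ rounds. The outputs in the tree of a vertex $v$ then depend only on the trees of the vertices within distance $k-1$ of $v$, and on the paths attached to those trees.

Let $v\in C$ and $v'\in C'$. The isomorphism in Lemma 5 preserves the parity of the distance from the root, and the attachments and identifiers are uniformly random. The outputs in the tree of $v$ under scenario $\sigma$ therefore have the same distribution as those in the tree of $v'$ under scenario $-\sigma$.

Let $a_\sigma$ be the expected mean output in the tree of a vertex of $C$ under scenario $\sigma$. By the above, it does not depend on the vertex. Taking $v$ and $v'$ adjacent and using feasibility in scenario $+1$, we get

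$$
a_{+1}-a_{-1}\le1/4 .
$$

*Step 3: the error.* Compare the output with the all-ones vector in scenario $+1$, and with the zero vector in scenario $-1$. The expected gaps per agent are at least $0.95(1-a_{+1})-0.05$ and $0.95\,a_{-1}-0.05$, respectively. Their average is at least $0.95\cdot\frac38-0.05>\frac3{10}$.

Hence some fixed choice of scenario, attachments and identifiers has expected gap at least $3/10$. By (18) and Jensen's inequality, $\mathbb E\,Q\ge(3/20)^2>1/50$. Finally, $(k-1)\ell\ge km/128$, which gives the stated number of rounds. □

Taking $V=\Delta^m$ and combining with Corollary 1 determines the exponent of the tolerance.

**Corollary 2** *Fix $\Delta\ge3$, $L=G=D=1$ and $\theta\in(0,1/50]$. Let $R(\xi)$ be the least number of rounds in which a $\theta$-stationary solution of partial consensus can be found on all networks of degree at most $\Delta$. Then, as $\xi\to0$,*

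$$
R(\xi)=\Omega\Big(\frac{1}{\xi^2\log(1/\xi)}\Big)\qquad\text{and}\qquad R(\xi)=\mathcal O\Big(\frac1{\xi^2}\Big).
$$

### 4.2 The rate for convex costs

The next result shows that (17) is tight up to a factor $\log m$, jointly in $m$ and $T$, on networks with $V=\mathcal O(m)$.

**Theorem 4** *Let $T\ge m\ge64$. For every algorithm that uses $T$ rounds, there is a linear instance with $V\le5m$ on which the expected optimality gap per agent is at least $m/(4096\,T)$.*

**Proof** Let $\ell=\lfloor m/32\rfloor$, $J=2\lceil T/\ell\rceil$ and $\delta=(\ell+2)\xi\le1/4$. Take a path with $J\ell$ edges, and attach $\ell$ leaves at each of the positions $0,\ell,\dots,J\ell$. Then $N\le3J\ell$, and balls of radius $m$ have at most $5m$ agents.

Let $a_j$ be the mean of $x$ over the leaves at position $j\ell$. At a feasible point,

$$
p_j:=\delta-(-1)^j(a_j-a_{j+1})\ge0,\qquad0\le j<J .
$$

For $\sigma=\pm1$, define $F_\sigma=\frac\ell2\big(\sigma a_0+\sum_jp_j\big)$. Up to an additive constant, this is a linear cost with $|c_i|\le1$. Since $J$ is even, $|a_0-a_J|\le\sum_jp_j$. Thus $F_\sigma\ge\frac\ell2\sigma a_J$ on $\mathcal C$.

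For each $a\in[\delta,1]$ there is a feasible point with $a_0=a$ and all $p_j=0$. It takes the values $a$ and $a-\delta$ on alternate groups of leaves and interpolates linearly between them. The optimality gaps in the two scenarios are therefore at least $\frac\ell2(a_J-\delta)$ and $\frac\ell2(1-a_J)$.

Only the leaves at position $0$ hold information about $\sigma$, and $J\ell>T$. So $\mathbb E\,a_J$ is the same in both scenarios, and one of the expected gaps is at least $3\ell/16$. Dividing by $N$ gives at least $1/(16J)$, and $J\le256\,T/m$. □

### 4.3 The need for shared randomness

Algorithm 1 is deterministic, whereas Algorithm 2 uses the common index $k^*$. The last theorem shows that this difference is forced by nonconvexity.

**Theorem 5** *There are a constant $\xi>0$ and arbitrarily large 3-regular networks with the following property. Suppose that an algorithm without shared randomness finds a $10^{-4}$-stationary solution of every partial consensus problem with tolerance $\xi$ and*

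$$
X_i=[-1,1],\qquad f_i(x_i)=c_ix_i-\tfrac12x_i^2,\qquad c_i\in\{-2,2\}.
$$

*Then it uses more than $\frac13\log_2N$ rounds.*

**Proof** Here $L=1$, $G=3$ and $D=2$, so the right side of (18) has expectation at most $0.05$. Write $\operatorname{av}(x)$ for the mean of the entries of $x$.

There are $\gamma_0>0$ and arbitrarily large 3-regular expander graphs [6], for which

$$
\gamma_0\sum_i(x_i-\operatorname{av}(x))^2\le\sum_{(i,j)\in\mathcal E}(x_i-x_j)^2\qquad\text{for all }x\in\mathbb R^N .
$$

We can therefore fix $\xi$, independently of $N$, so that every feasible $x$ satisfies $\frac3N\sum_i|x_i-\operatorname{av}(x)|\le0.02$.

Fix the identifiers. For $0\le j\le N$, let instance $j$ have $c_i=2$ for $i\le j$ and $c_i=-2$ otherwise. The mean $\bar c_j$ of these coefficients increases with $j$. Let $\mu_j=\mathbb E\operatorname{av}(x)$, where $x$ is the output on instance $j$. Applying (18) with $y=\mathbf 1$ on instance $0$, and with $y=-\mathbf 1$ on instance $N$, gives

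$$
\mu_0\ge0.95,\qquad\mu_N\le-0.95 .
$$

On instance $j$, for either sign $\sigma=\pm1$,

$$
\frac1N\langle\nabla f(x),x-\sigma\mathbf 1\rangle\ge(\bar c_j-\operatorname{av}(x))(\operatorname{av}(x)-\sigma)-0.02 .
$$

Define $\psi_j(t)=|\bar c_j-t|(1-|t|)$, which is 3-Lipschitz on $[-1,1]$. Choosing the better sign for each outcome and using (18), we obtain $\mathbb E\,\psi_j(\operatorname{av}(x))\le0.07$.

Now suppose that the algorithm uses $T\le\frac13\log_2N$ rounds. Without shared randomness, outputs at distance greater than $2T$ are independent. Hence

$$
\operatorname{Var}(\operatorname{av}(x))\le3\cdot4^T/N\le3N^{-1/3}.
$$

Also, changing one coefficient affects at most $3\cdot2^T$ outputs. For large $N$, it follows that

$$
\psi_j(\mu_j)<\tfrac18\qquad\text{and}\qquad|\mu_{j+1}-\mu_j|\le\tfrac14\qquad\text{for all }j .
$$

Let $j_1$ be the first index with $\mu_j\le1/2$, and let $j_2$ be the first with $\mu_j\le-1/4$. Then $\mu_{j_1}\in(1/4,1/2]$, $\mu_{j_2}\in(-1/2,-1/4]$, and $j_1<j_2$. At both indices, $\psi_j(\mu_j)<1/8$ gives $|\bar c_j-\mu_j|<1/4$. Thus $\bar c_{j_1}>0>\bar c_{j_2}$, which contradicts the monotonicity of $\bar c_j$. □

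## 5 Conclusion

A known strictly feasible point removes the size of the network from the complexity of problem (1). The relevant quantity is instead $m\log V$, where $m$ is the inverse relative margin and $V$ measures neighborhoods of radius $m$. A primal–dual method with one adaptive penalty per constraint attains this dependence, and no method improves it by more than a factor $\log\log V$.

We have not closed that gap, and we do not claim that the exponent of $\theta$ in Theorem 2 is optimal. In addition, while feasibility holds for every constraint, stationarity is guaranteed only on average over the agents. The cost of a guarantee for each individual agent remains to be determined.

## Appendix A

We prove Lemma 5 using a variant of the cluster trees of [10].

*Construction.* Consider the words of length at most $k+1$ over the letters $\{0,\dots,k\}$ that obey two rules. No letter $a$ is immediately followed by $a+1$, and the letter $k$ may occur only in the last position.

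To each such word $w$ assign a cluster $C_w$ of $b^{2k+2-|w|}$ vertices. Whenever $w$ and $wa$ are both words, join $C_w$ to $C_{wa}$ by disjoint complete bipartite graphs with parts of sizes $b^{a+1}$ and $b^a$. Each vertex of $C_w$ then has $b^a$ neighbors in $C_{wa}$, and each vertex of $C_{wa}$ has $b^{a+1}$ neighbors in $C_w$.

A finite graph has finite coverings of arbitrarily large girth, because free groups are residually finite. Let $H$ be a connected component of a covering of girth greater than $2k+1$, and keep the names $C_w$ for the lifted clusters. The neighbor counts are unchanged. The graph $H$ is bipartite by the parity of $|w|$, and its degrees are at most $b^{k+1}$.

Set $C=C_\emptyset$ and $C'=C_0$. Counting edges gives $|C_{wa}|=|C_w|/b$. There are at most $(k+1)^p$ words of length $p$, so $|H|\le|C|\sum_{p\ge0}40^{-p}=\frac{40}{39}|C|$. Each vertex of $C$ has one neighbor in $C'$. This proves part 1.

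*Equality of views.* Let $|w|\le k$. The *moves* of $w$ are $0,\dots,k$, unless $w$ ends in $k$, in which case its only move is $k+1$. For a move $a$, define $w*a$ by deleting the last letter of $w$ if that letter is $a-1$, and by appending $a$ otherwise. A vertex of $C_w$ has exactly $b^a$ neighbors in $C_{w*a}$ for each move $a$, and no other neighbors.

Give all vertices the same $0$-color. Define the $t$-color of a vertex to be its $(t-1)$-color together with the multiset of the $(t-1)$-colors of its neighbors. Write $w\sim_tw'$ if $w=\alpha\omega$ and $w'=\alpha'\omega$, where $\alpha$ and $\alpha'$ contain only letters at most $k-t$. Any of $\alpha,\alpha',\omega$ may be empty.

We claim the following for $0\le t\le k$: if $w\sim_tw'$ and both words have length at most $k+1-t$, then all vertices of $C_w\cup C_{w'}$ have the same $t$-color.

The case $t=0$ is trivial. For $t\ge1$, note that $w\sim_{t-1}w'$. By induction, it suffices to show that the two words have the same moves and that $w*a\sim_{t-1}w'*a$ for each move $a$.

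- If $\omega$ is nonempty, the words have the same last letter. They have the same moves, and each move changes the common suffix in the same way.
- If $\omega$ is empty, neither word ends in $k$, so both have the moves $0,\dots,k$. For $a\le k-t+1$, both results contain only letters at most $k-t+1$. For larger $a$, neither word ends in $a-1$, so $a$ is appended to both.

This proves the claim. Since $\emptyset\sim_k0$, all vertices of $C\cup C'$ have the same $k$-color.

Finally, balls of radius $k$ in $H$ are trees. Given two roots with the same $k$-color, we match their balls level by level, so that matched vertices at depth $j$ have the same $(k-j)$-color. For $j<k$, two matched vertices have equal multisets of neighboring $(k-j-1)$-colors. Their parents, if any, have equal $(k-j-1)$-colors as well. Their children can therefore be matched as required. This proves part 2. □
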